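# How Short Can Self-Calibrated Prediction Intervals Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-calibrating conformal prediction guarantees coverage conditional on a calibrated prediction that depends on the unseen outcome. We determine what this guarantee costs in interval length. Let $w$ be the root mean square distance between that prediction and the center of the reported interval. Even when the model is exactly right and the noise is homoscedastic with a known law, the least excess length of a distribution-free interval is of order
$$n^{-1}+\min\{n^{-2/3},(nw)^{-2}\}.$$
For $w=n^{-p}$ with $1/2<p<2/3$, we find the exact constant, both with and without perfect point calibration. Calibration multiplies it by $(1+\sigma/\tau)^2$, where $\sigma$ and $\tau$ are the asymptotic standard deviations of the sample mean and the residual quantile. We also prove that the method of van der Laan and Alaa (2024) lies, up to logarithms, at the corner $w\asymp n^{-2/3}$ of this trade-off.

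## 1 Introduction

Conformal prediction gives intervals with finite-sample coverage under exchangeability (Vovk et al., 2005). This coverage is an average over contexts. Requiring it at every context forces uninformative intervals (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

Van der Laan and Alaa (2024) propose an intermediate goal, *self-calibration*: a perfectly calibrated point prediction, together with coverage conditional on it. Their method, SC-CP, meets this goal by running conformal prediction inside the level sets of a Venn–Abers fit. They prove that its conformity scores converge at rate $n^{-2/3}$ in mean square, and they argue heuristically that its intervals are efficient. This leaves open whether $n^{-2/3}$ reflects isotonic regression or the guarantee itself.

The answer depends on a particular feature of the guarantee. The prediction being conditioned on is computed from the unseen outcome, so the user knows it only up to some *gap*. We find the least excess length for each value of the gap.

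| Gap $w$ | Least excess length |
|---|---|
| $w\lesssim n^{-2/3}$, including observable predictions | $n^{-2/3}$ |
| $n^{-2/3}\lesssim w\lesssim n^{-1/2}$ | $(nw)^{-2}$ |
| $w\gtrsim n^{-1/2}$ | $n^{-1}$, as for marginal coverage |

The lower bounds hold at a single fixed distribution, even for procedures designed with full knowledge of it. They therefore measure the cost of validity rather than the cost of estimation. A new, exactly self-calibrating procedure attains the last two rows.

## 2 Problem setup

### 2.1 Notation

We observe calibration data $(X_i,Y_i)_{i=1}^n$ and the context $X$ of a test point $(X,Y)$. Outcomes lie in a compact interval $\mathcal Y\supset[0,1]$. A fixed model $f$ takes values in $[0,1]$, and we write $T=f(X)$ and $T_i=f(X_i)$. Fix $\alpha\in(0,1)$ and put $s=\sqrt{\alpha(1-\alpha)}$.

Let $\mathcal O$ be the $\sigma$-field generated by the calibration data, $X$, and an independent random seed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha$, $\mathcal Y$ and the law at which efficiency is measured. The notation $\tilde O$ also hides logarithms.

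### 2.2 Self-calibration and the gap

A *procedure* computes three objects from $\mathcal O$: a prediction set $C$, a reported prediction $M\in\mathcal Y$, and a multi-prediction $y\mapsto V^y\in\mathcal Y$. Its *oracle prediction* is $V=V^Y$. The two desiderata of van der Laan and Alaa (2024) are:

> **(i) Perfect calibration:** $\mathbb E[Y\mid V]=V$.
>
> **(ii) Prediction-conditional coverage:** $\mathbb P(Y\in C\mid V)\ge1-\alpha$.

A procedure is *valid* if (ii) holds under every exchangeable law, and *self-calibrating* if both (i) and (ii) do. It is *iid-valid* if (ii) holds under every iid law, which is a weaker requirement.

Its *gap* is $\|V-M\|_2$, and its *uniform gap* is $\|\sup_y|V^y-M|\|_2$. It is *centered* if $C=[M-R,M+R]$ for some $R\ge0$.

### 2.3 An efficiency objective

We measure efficiency under iid sampling from one law $P$, against oracle sets $C^*=C^*(X)$. The *excess length* is $\ell=\mathbb E|C|-\mathbb E|C^*|$.

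Let $L_{\rm cov}(w)$ be the infimum of $\ell$ over centered valid procedures with gap at most $w$. Let $L_{\rm sc}(w)$ be the same infimum over centered self-calibrating procedures. Our objective is to determine both.

## 3 Balanced Venn conformal prediction

### 3.1 Preliminaries on balanced groups

Venn predictors divide the augmented sample into groups and predict the mean of the test point's group (Vovk and Petej, 2014). SC-CP first forms the groups and then adjusts the interval in each of them. We reverse this order. We first fix the intervals, and then form groups that all have the same coverage and the same mean residual.

Heuristically, sampling noise at frequency $l$ along the prediction axis can be removed in two ways. Adjusting the intervals adds about $1/n$ to the length. Moving points between groups adds about $1/(nl^2)$ to the squared gap. We use the first remedy at low frequencies and the second at high frequencies.

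### 3.2 The algorithm

Divide $[0,1]$ into $K$ equal bins, and fix two smoothing kernels
$$H_j(x,x')=1+2\sum_{l=1}^J\gamma_{jl}\cos(\pi lx)\cos(\pi lx'),\qquad j=0,1.$$
The algorithm also takes positive tuning constants $\rho,\lambda,\sigma$, whose values are given in Section 4.

Consider the $m$ points whose predictions fall in the same bin as $T$, including the test point. Let $x_i\in[0,1]$ be their rescaled positions in the bin, $\varepsilon_i=Y_i-T_i$ their residuals, and $P_m$ the average over them. Let $\chi(e)$ equal $\alpha$ for $|e|\le\rho-m^{-1/2}$, equal $\alpha-1$ for $|e|\ge\rho+m^{-1/2}$, and be linear in $|e|$ in between.

**Algorithm 1.** For each $y\in\mathcal Y$, impute $y$ as the test outcome and do the following.

1. *Smooth.* Set $\beta(v)=P_m[H_1(v,x)\varepsilon]$ and $r(v)=-P_m[H_0(v,x)\chi(\varepsilon)]/(2\lambda)$.
2. *Flag.* Put $e_i=\varepsilon_i-\beta(x_i)$. Let $q$ be the $\lceil(1-\alpha)m\rceil$-th smallest of the scores $|e_i|-r(x_i)$. Set $c_i=1$ if score $i$ is at most $q$, and $c_i=0$ otherwise.
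3. *Displace.* With bars denoting bin averages, put $b_i=\big((c_i-\bar c)/s,\ (e_i-\bar e)/\sigma\big)$ and
$$S(t)=P_m[b\,1\{x\le t\}],\qquad \tilde x_i=x_i+S(x_i)\cdot b_i,\qquad \tilde S(t)=P_m[b\,1\{\tilde x\le t\}].$$
4. *Balance.* Cut $\mathbb R$ into $Q=\lceil m^{2/3}\rceil$ right-closed cells at the points $l/Q$, $0<l<Q$. Place each point in the cell containing $\tilde x_i$. In each cell $l<Q$, find the minimum-norm weights $\mu_i\in[0,1]$ with
$$m^{-1}\sum_{i\in\text{cell }l}\mu_ib_i=\tilde S(l/Q).$$
In the last cell set $\mu_i=0$. A point of cell $l$ has weight $1-\mu_i$ in group $l$ and weight $\mu_i$ in group $l+1$. If any system is infeasible, put the whole bin in one group.
5. *Predict.* Draw the test point's group according to its weights. Let $V^y$ be the weighted mean outcome of that group.

Return as $C$ the closed convex hull of the $y$ for which the test point is flagged, or $\{T\}$ if there are none. Let $M$ be the midpoint of $C$.

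The *coverage-only version* sets $\beta=0$, deletes the second coordinate of $b_i$, and averages the $T_i$ in step 5.

## 4 Theoretical guarantees

Validity of the algorithm does not depend on its tuning.

**Theorem 4.1 (Validity).** *Algorithm 1 is self-calibrating, and its coverage-only version is valid.*

With $K=1$ and $J=0$, the algorithm returns the ordinary marginal conformal interval for $f$ plus a fitted intercept. That interval is therefore self-calibrated relative to some multi-prediction. This is why an efficiency theory must account for the gap.

Our first lower bound needs no smoothness of the outcome distribution.

**C1)** *Continuous predictions and an exact oracle:* $T$ has a bounded density, and $P(Y\in C^*(X)\mid X)=1-\alpha$.

**Theorem 4.2 (Distance from the oracle).** *Assume C1. Put $h=\mathbb E|M-T|$ and $\delta=\|\mathbb P(Y\in C\triangle C^*\mid\mathcal O)\|_2$. Then*
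$$\delta^2\gtrsim\frac1n+\min\Big\{1,\ \frac1{nh},\ \frac1{(nw)^2}\Big\}.$$
*This holds for every valid procedure with $w=\mathbb E|V-M|$, and for every iid-valid procedure with $w=\|V-M\|_2$.*

To study length, we take a favorable setting in which the model is perfect and the marginal oracle already has conditional coverage.

**C2)** *Correct model:* $T$ is uniform on $[0,1]$, and $Y=T+\varepsilon$ with $\varepsilon$ independent of $X$.

**C3)** *Regular noise:* $\varepsilon$ has a bounded even density $\varphi$ that is nonincreasing on $[0,\infty)$. At the $(1-\alpha)$-quantile $\rho$ of $|\varepsilon|$, the derivative $\varphi'(\rho)$ exists and is negative.

Under these conditions we take $C^*=[T-\rho,T+\rho]$ and define
$$\lambda=\varphi(\rho),\qquad \kappa=\frac{|\varphi'(\rho)|}{\lambda},\qquad \tau=\frac{s}{2\lambda},\qquad \sigma^2=\operatorname{Var}\varepsilon.$$
By Lemma A.1, every iid-valid procedure has $\ell\gtrsim\delta^2$. Theorem 4.2 therefore bounds the excess length of arbitrary prediction sets. For centered intervals, $h$ can be eliminated.

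**Theorem 4.3 (Optimal excess length).** *Assume C2 and C3. For all large $n$, uniformly in $w\ge0$,*
$$L_{\rm cov}(w)\asymp n^{-1}+\min\{n^{-2/3},(nw)^{-2}\}.$$
*There is a constant $c_\star$ such that the same holds for $L_{\rm sc}(w)$ whenever $w\ge c_\star n^{-2/3}$. The lower bound needs only iid-validity. The upper bounds are attained with uniform gap at most $w$.*

In particular, an interval that is valid conditional on its own midpoint must be too long by order $n^{-2/3}$, however the midpoint is chosen. The next theorem separates the costs of the two desiderata.

**Theorem 4.4 (Exact constants).** *Assume C2 and C3, and let $w=n^{-p}$ with $1/2<p<2/3$. Then*
$$n^2w^2L_{\rm cov}(w)\to\frac{\kappa\tau^2}{16},\qquad n^2w^2L_{\rm sc}(w)\to\frac{\kappa(\tau+\sigma)^2}{16}.$$

The standard deviations add, rather than the variances, because both desiderata draw on the same gap. For Gaussian noise truncated far in the tails and $\alpha=0.1$, perfect calibration multiplies the optimal excess length by about $2.85$.

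Our last result locates SC-CP. We use unconstrained isotonic regression and, in a level set of size $k$, the $\lceil(1-\alpha)k\rceil$-th smallest score as the threshold. We make no assumption on the number of level sets.

**Theorem 4.5 (Efficiency of SC-CP).** *Assume C2 and C3, and let $\nu=(\log n/n)^{1/3}$. Then SC-CP, with $M$ any point of its multi-prediction, satisfies*
$$\mathbb E|M-T|\lesssim\nu,\qquad \mathbb E\sup_y|V^y-M|\lesssim\nu^2,\qquad \ell\lesssim n^{-2/3}\log^{5/3}n.$$
*Every valid procedure satisfying the first two bounds has $\ell\gtrsim n^{-2/3}\log^{-4/3}n$.*

A polynomial improvement on the excess length of SC-CP thus requires polynomially worse point predictions or polynomially wider multi-predictions. Algorithm 1 shows that the second route works.

**Limitations.** Algorithm 1 is always valid, but we prove its efficiency only under C2 and C3, with tuning that uses $\varphi$. For $w<c_\star n^{-2/3}$, we give only a lower bound on $L_{\rm sc}$. The lower bound in Theorem 4.4 uses validity under all exchangeable laws. Theorem 4.5 concerns the SC-CP set rather than its convex hull.

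### 4.1 Related work

Lower bounds that hold at a fixed distribution for all distribution-free methods appear in Lei and Wasserman (2014), Barber et al. (2021), and Lee and Barber (2021). They concern conditioning on the context or inference for the regression function. Areces et al. (2024) give sample-complexity limits for approximate conditional coverage. Gupta et al. (2020) show that distribution-free calibration requires discretization. In our problem, the procedure chooses its own conditioning variable, which may be randomized, as in Hore and Barber (2025), and may depend on every outcome. We know of no earlier lower bound on length for this class.

Van der Laan and Alaa (2025) extend Venn calibration to general losses. Gavrilopoulos and Ziegel (2026) and Yang et al. (2026) construct shrinking intervals for calibrated means, which is a different target from ours. Gui et al. (2026) find a phase transition in the cost of a long-run coverage constraint in online prediction. The number of isotonic level sets is studied by Meyer and Woodroofe (2000) for Gaussian noise and by Rossellini et al. (2026) for binary outcomes.

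Several of our tools are borrowed. The change of measure in Theorem 4.2 is in the spirit of Chapman and Robbins (1951). Data-dependent Lipschitz test functions and linearized transport come from optimal matching (Ajtai et al., 1984; Ambrosio et al., 2019). Błasiok et al. (2023) use label-dependent couplings to define a distance to calibration. Carlier et al. (2016) study transport under mean-independence constraints.

## 5 Extensions

The exact constant in $L_{\rm cov}(0)\asymp n^{-2/3}$ remains open. Our linearization fails there, because the error of the center is as large as the scale on which coverage is balanced. It would also be useful to have a version of Algorithm 1 that is efficient for misspecified models and heteroscedastic noise, where Theorem 4.2 still applies.

## Appendix A. Proofs

### Proof of Theorem 4.1

Take $y=Y$, and condition on the multiset of all $n+1$ points and on the test point's bin. Steps 1–4 treat the points symmetrically, and the test point is uniform among the $m$ points of the bin. Given also its group, its law is therefore the normalized weight vector of that group. The conditional mean of $Y$ is then $V$, which gives (i).

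Put $\tilde S_l=\tilde S(l/Q)$ for $0<l<Q$, and $\tilde S_0=\tilde S_Q=0$. Since $\sum_ib_i=0$, the sum of $b_i/m$ over cell $l$ is $\tilde S_l-\tilde S_{l-1}$. Step 4 removes $\tilde S_l$ and adds $\tilde S_{l-1}$. Every group thus has weighted sum of $b_i$ equal to zero, as does the fallback group. Its flagged fraction is $\bar c\ge1-\alpha$. A flagged test point is covered, which gives (ii). ∎

### Proof of Theorem 4.2

Apply the distribution function of $T$ to $T$, $M$ and $V$. This preserves (ii) and multiplies $h$ and $w$ by at most a constant. We may therefore assume that $T$ is uniform and $M,V\in[0,1]$.

Let $\xi=1\{Y\in C^*\}-(1-\alpha)$, and define $\xi_i$ likewise. Given $X$, the variable $\xi$ has mean zero and variance $s^2$. For an integer $1\le K\le n$, divide $[0,1]$ into equal cells $I_j$, and let $j(v)$ index the cell containing $v$. Put $\eta=\frac12\sqrt{K/n}$ and
$$g_j(v)=K\operatorname{dist}(v,\mathbb R\setminus I_j),\qquad L_j=\prod_{i\le n}\big(1-\eta1\{T_i\in I_j\}\xi_i\big),\qquad \Lambda_j=L_j\big(1-\eta1\{T\in I_j\}\xi\big).$$
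Then $\Lambda_j$ is the likelihood ratio of an iid law, and $\min(\Lambda_j,3)$ is proportional to that of an exchangeable law. Let $\omega_j=\Lambda_j$ in the iid-valid case and $\omega_j=\min(\Lambda_j,3)$ in the valid case.

By (ii), $\mathbb E[\omega_jg_j(V)(1\{Y\in C\}-1+\alpha)]\ge0$. Hence
$$-\sum_j\mathbb E[\omega_jg_j(M)\xi]\le\sum_j\mathbb E\Big[\omega_j\Big(g_j(M)1\{Y\in C\triangle C^*\}+|g_j(V)-g_j(M)|\Big)\Big].\tag{1}$$

**The left side.** Since $\omega_j$ is nonincreasing in $\xi$, we have $\mathbb E[\omega_j\xi\mid\mathcal O]\le0$. This conditional mean equals $-\eta s^2L_j$ when $T\in I_j$ and $L_j\le3/2$.

The variable $L_j$ is independent of $T$, has mean one, and has variance at most $e^{1/16}-1<1/12$. So $|L_j-1|\le1/2$ with probability at least $2/3$. Also, $g_j$ is $K$-Lipschitz and $\mathbb Eg_{j(T)}(T)=1/4$. If $Kh\le1/12$, the left side of (1) is at least
$$\tfrac12\eta s^2\big(\tfrac16-Kh\big)\ge\eta s^2/24.$$

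**The right side.** We have $\sum_jg_j\le1/2$ and $\sum_j|g_j(v)-g_j(v')|\le K|v-v'|$. In the valid case $\omega_j\le3$, so the right side is $O(\delta+Kw)$.

In the iid-valid case $\omega_j\le\frac32L_j$. The same bound follows from Cauchy–Schwarz once $\|L_{j(U)}\|_2=O(1)$ for $U\in\{M,V\}$. To prove this, note that $\mathbb EL_j^8=(1+O(\eta^2/K))^n=O(1)$. Summing over $j$ shows that
$$L^*=\max_jL_j(1+|j-j(T)|)^{-1/4}$$
has a bounded eighth moment. Therefore, if $K(h+w)\le2$,
$$\mathbb EL_{j(U)}^2\le\|L^*\|_4^2\,(2+K\mathbb E|U-T|)^{1/2}=O(1).$$

**Conclusion.** For a small constant $c>0$, we obtain $\delta^2\gtrsim K/n$ whenever
$$1\le K\le\min\{n,\ 1/(12h),\ c/(nw^2)\}.$$
Repeating the argument with $K=1$ and $g_1\equiv1/4$ gives $\delta^2\gtrsim1/n$ with no condition on $h$ or $w$. Now take the largest admissible $K$. If there is none, the minimum in the theorem is $O(1/n)$. ∎

### Two lemmas

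Assume C2 and C3 from here on. Put $a=(a^{(0)},a^{(1)})=(\xi/s,\ \varepsilon/\sigma)$. This vector is bounded and independent of $\mathcal O$. It has mean zero and, because $\varphi$ is even, identity covariance.

**Lemma A.1.** *Let $B=\int_{C\triangle C^*}|\varphi(y-T)-\lambda|\,dy$. Then*
$$\lambda(|C|-2\rho)=\mathbb P(Y\in C\mid\mathcal O)-(1-\alpha)+B,\tag{2}$$
*and $B\gtrsim\min(|C\triangle C^*|,1)^2$. If $C\triangle C^*$ lies within $t$ of the endpoints of $C^*$, then $B\lesssim t^2$.*

*For a centered interval, put $z^2=(M-T)^2+(R-\rho)^2$. Then $\min(z,1)^2\lesssim B\lesssim z^2$, and $B=(\lambda\kappa+o(1))z^2$ as $z\to0$.*

*Proof.* The function $\varphi(y-T)-\lambda$ is nonnegative on $C^*$ and nonpositive elsewhere, which gives (2). With $t=||e|-\rho|$, condition C3 gives
$$\min(t,1)\lesssim|\varphi(e)-\lambda|\lesssim t,$$
and the middle term is asymptotic to $\lambda\kappa t$ as $t\to0$. At least half of any set of measure $v$ has $t\ge v/8$. These facts give the two general bounds.

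The endpoints of a centered interval are displaced by $(R-\rho)\pm(M-T)$, and the squares of these numbers sum to $2z^2$. The measure of $C\triangle C^*$ is the sum of their absolute values if the intervals meet, and is at least $2\rho$ otherwise. The remaining claims follow by integration. ∎

For an iid-valid procedure, (2) shows that $\mathbb EB$ and the over-coverage $\mathbb P(Y\in C)-(1-\alpha)$ both lie in $[0,\lambda\ell]$. In particular, $\ell\gtrsim\delta^2$.

For the next lemma, set $\gamma_{jl}=0$ for $l>J$, and define
$$A_j=1+\sum_{l\ge1}\gamma_{jl}^2,\qquad D_j=\sum_{l\ge1}\frac{(1-\gamma_{jl})^2}{\pi^2l^2}.$$

**Lemma A.2.** *For fixed kernels, uniformly in $K\le n^{1/3}$, Algorithm 1 satisfies*
$$\ell\le\Big(\kappa(\tau^2A_0+\sigma^2A_1)+\frac1\lambda+o(1)\Big)\frac Kn,\qquad \|V-M\|_2\le\sqrt{\frac{D_0+D_1+o(1)}{nK}}+\tilde O\Big(\frac Kn\Big).$$
*If $J=0$, its uniform gap is $O((nK)^{-1/2})$. The coverage-only version satisfies the same bounds with $A_1$ and $D_1$ deleted.*

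*Proof.* Condition on the bin and on $m$. Outside an event of probability $O(n^{-10})$, we have $m=(1+o(1))n/K$. With the true test outcome, the pairs $(x_i,\varepsilon_i)$ are iid, and $x_i$ is uniform and independent of $\varepsilon_i$. We index the test point by $*$. We write $\approx$ for equality up to $\tilde O(m^{-3/4})$, uniformly in all arguments and in the imputed $y$.

**Step 1: a uniform deviation bound.** Let $\psi$ range over the two coordinate maps and the maps $b\mapsto(v\cdot b)_+$ with $|v|=1$. Let $I,I'$ range over intervals, and let $0\le l\le J$. Consider the functions

- $\cos(\pi lx)$ times $\varepsilon$, $\chi$, or $\chi-\xi$;
- $1\{x\in I\}$ times $\psi(a)$, $\cos(\pi lx)$, or $1\{|\varepsilon|\in I'\}$;
- $1\{x\le t\}\big(1\{|\varepsilon-\beta(x)|\le q+r(x)\}-1\{|\varepsilon|\le\rho\}\big)$, and its strict-inequality version, for cosine polynomials $\beta,r$ of degree at most $J$;
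- $\psi(a)\big(1\{x+u\cdot a\le t\}-1\{x\le t\}\big)$ and $1\{x+u\cdot a\in I\}$.

All parameters range over bounded sets of fixed dimension. Since $x$ and $\varepsilon$ have bounded densities, a parameter grid covers these bounded functions by $m^{O(1)}$ brackets of $L^1$ size $1/m$. By Bernstein's inequality and a union bound, with probability $1-O(m^{-10})$ every such function $g$ satisfies
$$|P_mg-Pg|\lesssim\|g\|_2\sqrt{\log m/m}+\log m/m.\tag{3}$$
Changing one outcome changes $P_mg$ by $O(1/m)$, so (3) then holds for all imputed $y$ at once. We work on this event. Its complement contributes negligibly, because all outputs are bounded.

**Step 2: the imbalance.** By (3), the coefficients of $\beta$ and $r$ are $\tilde O(m^{-1/2})$, and so is $q-\rho$. Define $W=(W_0,W_1)$ by
$$W_j(t)=P_m\Big[a^{(j)}\Big(1\{x\le t\}-\int_0^tH_j(v,x)\,dv\Big)\Big].$$
Then $W(0)=W(1)=0$.

At the fitted parameters, the third function in the list has squared norm $\tilde O(m^{-1/2})$. By Lemma A.1, its mean is $2\lambda\int_0^t(q-\rho+r)+\tilde O(1/m)$. Moreover, $\|\chi-\xi\|_2^2=O(m^{-1/2})$, and $P(\chi-\xi)=O(1/m)$ by antisymmetry about $|e|=\rho$. So (3) lets us replace $\chi$ by $\xi$ in $r$, and gives
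$$P_m[(c-1+\alpha)1\{x\le t\}]\approx sW_0(t)+2\lambda(q-\rho)t.$$
At $t=1$ the left side is nonnegative, while its strict-inequality version is nonpositive and has the same expansion. Hence $q\approx\rho$ and $\bar c\approx1-\alpha$.

Similarly, $P_m[e1\{x\le t\}]=\sigma W_1(t)+\tilde O(1/m)$, so $\bar e=\tilde O(1/m)$. Therefore $S\approx W$. By (3),
$$\sup|S|=\tilde O(m^{-1/2}),\qquad S(t)\approx S(t')\ \text{ if }|t-t'|=\tilde O(m^{-1/2}).\tag{4}$$

**Step 3: displacement cancels the imbalance.** We claim that, for $t\in[0,1]$,
$$P_m\big[\psi(b)(1\{\tilde x\le t\}-1\{x\le t\})\big]\approx-\mathbb E[\psi(a)a]\cdot S(t).\tag{5}$$
Only points with $|x_i-t|=\tilde O(m^{-1/2})$ contribute. A point with $c_i\ne1\{|\varepsilon_i|\le\rho\}$ has $||\varepsilon_i|-\rho|=\tilde O(m^{-1/2})$. By (3), such points have empirical mass $\tilde O(1/m)$ in this window.

All other points in the window satisfy $b_i=a_i+\tilde O(m^{-1/2})$ and, by (4), $\tilde x_i\approx x_i+u\cdot a_i$ with $u=S(t)$. Substituting this expression changes the indicator only on a strip $x+u\cdot a\approx t$, whose empirical mass is $\approx0$. By (3), the left side of (5) is therefore
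$$\approx P\big[\psi(a)(1\{x+u\cdot a\le t\}-1\{x\le t\})\big].$$
This equals $-\mathbb E[\psi(a)a]\cdot u$ unless $t$ is within $O(|u|)$ of $0$ or $1$. In that case $u\approx0$ by (4), so both quantities are $\approx0$. This proves (5).

Taking $\psi$ to be the coordinate maps gives $\tilde S\approx0$. Taking $\psi(b)=(v\cdot b)_+$ and using (3) and (4) gives
$$P_m\big[(v\cdot b)_+1\{(l-1)/Q<\tilde x\le l/Q\}\big]\approx\mathbb E(v\cdot a)_+/Q\gtrsim m^{-2/3}.$$
The left side is at most the support function, in direction $v$, of the convex set $\{m^{-1}\sum_{i\in\text{cell }l}\mu_ib_i:\mu_i\in[0,1]\}$. This set thus contains a ball about zero of radius $\gtrsim m^{-2/3}$. For large $m$ it contains $\tilde S(l/Q)$, so balancing succeeds.

**Step 4: the prediction.** By (4), each $\tilde x_i$ lies within $\tilde O(m^{-3/4})$ of $[0,1]$. All members of the test point's group therefore satisfy
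$$\tilde x_i=\tilde x_*+O(m^{-2/3}),\qquad S(x_i)\approx S(x_*),\qquad \beta(x_i)=\beta(x_*)+\tilde O(1/m).$$
The group mean of $b_i$ is zero. So the group mean of $x_i=\tilde x_i-S(x_i)\cdot b_i$ is $\tilde x_*+O(m^{-2/3})$, and that of $e_i$ is $\bar e$. Averaging $Y_i=T_i+\beta(x_i)+e_i$ gives
$$V^y=T+\beta(x_*)+\frac{W(x_*)\cdot b_*+O(m^{-2/3})}{K}+\tilde O(1/m).\tag{6}$$
If $J=0$, then $\beta$ is constant and $\bar e=0$, so the last term is absent.

**Step 5: the interval.** Let $q_-$ be the $\lceil(1-\alpha)m\rceil$-th smallest score among the other points. The test point is flagged exactly when
$$|y-T-\beta(x_*)|\le q_-+r(x_*).$$
For every dataset, $\beta$, $r$ and $q_-$ are $O(m^{-1/2})$-Lipschitz in $y$ and vary by $O(1/m)$ over $\mathcal Y$. For large $m$, each of the two inequalities above thus defines a half-line, and the flagged set is already an interval.

On the event (3), its endpoints are interior to $\mathcal Y$, and $q_-=q$ there. Hence
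$$M=T+\beta(x_*)+O(1/m),\qquad R\approx\rho+r(x_*).\tag{7}$$
By the same Lipschitz bounds, the difference of two scores vanishes for at most two values of either residual when the others are fixed. So the scores are almost surely distinct, and the over-coverage is at most $1/m$.

**Step 6: moments.** Deleting the test point's own term changes $\beta$, $r$ and $W$ by $O(1/m)$. Independence and Parseval's identity then give
$$m\mathbb E\beta(x_*)^2\to\sigma^2A_1,\qquad m\mathbb Er(x_*)^2\to\tau^2A_0,\qquad m\mathbb E(W(x_*)\cdot a_*)^2\to D_0+D_1.$$
With the true outcome, $\mathbb E|b_*-a_*|^2=\tilde O(m^{-1/2})$, so $b_*$ may replace $a_*$ in the last limit.

The length bound now follows from (7) and Lemma A.1. The gap bound follows from (6) and (7). If $J=0$, those two displays give
$$\sup_y|V^y-M|\lesssim\frac{|W(x_*)|+m^{-2/3}}{K}+\frac1m,$$
with $W$ computed from the true outcome. This has $L^2$ norm $O((nK)^{-1/2})$ for $K\le n^{1/3}$.

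For the coverage-only version, delete the second coordinate throughout and average $T_i$ in Step 4. ∎

### Proof of Theorem 4.3

**Lower bound.** Since $M$ and $T$ are bounded, Lemma A.1 gives $\ell\gtrsim h^2$ as well as $\ell\gtrsim\delta^2$. If $h\ge n^{-1/3}$, the first inequality suffices. Otherwise $1/(nh)\ge n^{-2/3}$, and Theorem 4.2 gives the claim.

**Upper bound for $w\ge c_\star n^{-2/3}$.** Use Lemma A.2 with $J=0$ and $K=\lceil c/(nw^2)\rceil$ for a large constant $c$. If $c_\star$ is large enough, then $K\le n^{1/3}$. The uniform gap is at most $w$, and $\ell\lesssim n^{-1}+(nw)^{-2}$.

**Upper bound for smaller $w$.** Use Mondrian conformal prediction with $K=\lceil n^{1/3}\rceil$ bins. Let $V^y=M$ be the midpoint of the test bin. Let $R$ be the $\lceil(1-\alpha)m\rceil$-th smallest of the $m-1$ calibration scores $|Y_i-M|$ in that bin, or $|\mathcal Y|$ if there are too few.

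This procedure is valid, has gap zero, and over-covers by at most $1/m$. The radius differs by at most $1/K$ from the corresponding order statistic of the $|\varepsilon_i|$. That order statistic has mean squared distance $O(1/m)$ from $\rho$. Since $\mathbb E[1/m]\le K/n$, Lemma A.1 gives $\ell\lesssim K/n+K^{-2}\lesssim n^{-2/3}$. ∎

### Proof of Theorem 4.4

**Upper bounds.** In Lemma A.2, take $K=\lceil(1+\eta)(D_0+D_1)/(nw^2)\rceil$ with $\eta>0$. Then $K\to\infty$, $K\le n^{1/3}$ eventually, and $\tilde O(K/n)=o(w)$. So the gap is eventually at most $w$. Letting $\eta\to0$ gives
$$\limsup n^2w^2L_{\rm sc}(w)\le\big(\kappa(\tau^2A_0+\sigma^2A_1)+1/\lambda\big)(D_0+D_1).$$
Choose $\gamma_{jl}=\theta_j^2/(\theta_j^2+\pi^2l^2)$ and let $J\to\infty$. Riemann sums give $A_j\sim\theta_j/4$ and $D_j\sim1/(4\theta_j)$ as $\theta_j\to\infty$.

With $\theta_0=\theta/\tau$, $\theta_1=\theta/\sigma$ and $\theta\to\infty$, the bound tends to $\kappa(\tau+\sigma)^2/16$. The coverage-only version gives $\kappa\tau^2/16$ in the same way.

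**Setup for the lower bounds.** Put $K=1/(nw^2)$ and $u=K/n=(nw)^{-2}$, so that $Kw=\sqrt u$. Each of $1/K$, $u$ and $K\sqrt u$ is a negative power of $n$.

It suffices to consider a sequence of centered valid procedures with gap at most $w$ along which $\ell/u$ has a finite limit. By Lemma A.1, the over-coverage, $\mathbb E\min(z,1)^2$ and $\mathbb E(M-T)^2$ are all $O(u)$. The event $E=\{z\le1/\log n\}$ therefore fails with probability $\tilde O(u)$.

Put $\Delta=V-M$. Passing to a subsequence, the following limits exist:
$$h_0=\lim\frac{\|(R-\rho)1_E\|_2}{\tau\sqrt u},\qquad h_1=\lim\frac{\|(M-T)1_E\|_2}{\sigma\sqrt u},\qquad w_j=\lim\frac{\|\mathbb E[\Delta a^{(j)}\mid\mathcal O]\|_2}{w}.$$
Lemma A.1 and Bessel's inequality give
$$\lim\ell/u\ge\kappa(\tau^2h_0^2+\sigma^2h_1^2),\qquad w_0^2+w_1^2\le1.\tag{8}$$
We show that (ii) forces $h_0w_0\ge1/4$, and that adding (i) forces $h_1w_1\ge1/4$.

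**A random test function.** Fix $j\in\{0,1\}$ and $k\in C_c^\infty(\mathbb R)$. Define
$$G(v)=u\sum_{i\le n}k(K(v-T_i))a_i^{(j)},\qquad \hat G(v)=G(v)+u\,k(K(v-T))a^{(j)}.$$
Independence gives $\|G(T)\|_2\le\sqrt u\,\|k\|_2$ and $\|G'(T)\|_2\le K\sqrt u\,\|k'\|_2$.

By Bernstein's inequality on a grid, with probability $1-O(n^{-10})$,
$$\sup|G|=\tilde O(\sqrt u),\qquad \sup|G'|=\tilde O(K\sqrt u),\qquad \sup|G''|=\tilde O(K^2\sqrt u).$$
These suprema are always $O(K^3)$, so the exceptional event is negligible below.

Let $\psi=(1\{Y\in C\}-1+\alpha)/s$ if $j=0$, and $\psi=(Y-V)/\sigma$ if $j=1$. A uniformly random ordering of a fixed multiset is exchangeable. The desiderata therefore hold conditionally on the multiset of all $n+1$ points, which determines $\hat G$.

Given this multiset and $V$, the mean of $\psi$ is zero if $j=1$. If $j=0$, it is nonnegative with expectation $O(u)$. In both cases $\mathbb E[\hat G(V)\psi]=o(u)$. Since $K\|V-T\|_2\to0$ and $\|\psi-a^{(j)}\|_2\to0$, the test point's own term contributes $uk(0)+o(u)$.

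If $j=1$, now replace $\psi$ by $(Y-M)/\sigma$, at a cost of $\tilde O(\sqrt u\,w)=o(u)$. In both cases we then have $\|\psi-a^{(j)}\|_2=O(u^{1/4})$ and
$$uk(0)\le|\mathbb E[G(M)\psi]|+|\mathbb E[(G(V)-G(M))\psi]|+o(u).\tag{9}$$

**The first term of (9).** The bounded variable $\mathbb E[\psi\mid\mathcal O]$ equals $(R-\rho)/\tau-B/s$ if $j=0$, by (2). It equals $(T-M)/\sigma$ if $j=1$. The contributions of $B$ and of the complement of $E$ are $\tilde O(u^{3/2})$. Also, $\|G(M)-G(T)\|_2=\tilde O(Ku)=o(\sqrt u)$. By Cauchy–Schwarz, the first term is at most $u\|k\|_2h_j+o(u)$.

**The second term of (9).** Replacing $G(V)-G(M)$ by $G'(T)\Delta$ costs
$$\tilde O(K^2\sqrt u)\,\mathbb E\big[|\Delta|(|\Delta|+|M-T|)\big]=\tilde O(u\cdot K\sqrt u)=o(u).$$
Replacing $\psi$ by $a^{(j)}$ then costs $\tilde O(u^{5/4})$. Condition on $\mathcal O$, apply Cauchy–Schwarz, and use $Kw=\sqrt u$. The second term is at most $u\|k'\|_2w_j+o(u)$.

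**Conclusion.** We have shown that $k(0)\le h_j\|k\|_2+w_j\|k'\|_2$ for every $k\in C_c^\infty$. By approximation in the Sobolev space $H^1$, this also holds for $k(x)=e^{-\theta|x|}$, the extremizer of Agmon's inequality. Thus
$$1\le h_j\theta^{-1/2}+w_j\theta^{1/2}\qquad\text{for all }\theta>0,$$
and so $h_jw_j\ge1/4$.

For valid procedures, (8) now gives $\lim\ell/u\ge\kappa\tau^2/16$. For self-calibrating procedures, (8) and Cauchy–Schwarz give
$$\lim\ell/u\ge\kappa(\tau h_0w_0+\sigma h_1w_1)^2\ge\kappa(\tau+\sigma)^2/16.\qquad∎$$

### Proof of Theorem 4.5

**A random-walk estimate.** Let $Z_k$ be the partial sums of iid copies of $\varepsilon$. For fixed $c\ge0$ and all $t>0$, we claim that
$$\mathbb P(Z_k\ge-tk-c\text{ for all }k\le t^{-2})\lesssim t.\tag{10}$$
We may assume $L=\lfloor t^{-2}\rfloor\ge2$. Let $p_k=\mathbb P(Z_l+tl>0\text{ for }1\le l\le k)$. The Sparre Andersen identity (Feller, 1971, XII.7) states that, for $0<x<1$,
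$$\sum_{k\ge0}p_kx^k=\exp\Big(\sum_{k\ge1}\frac{x^k}{k}\,\mathbb P(Z_k+tk>0)\Big).$$
The variable $Z_k$ is symmetric, and its density is $O(k^{-1/2})$ by the local limit theorem. So $\mathbb P(Z_k+tk>0)\le1/2+O(t\sqrt k)$.

At $x=1-1/L$, the right side of the identity is $O(\sqrt L)$, and the left side is $\gtrsim Lp_L$. Hence $p_L\lesssim t$. With probability bounded below, a fixed number of initial steps are all positive and sum to more than $c$. Prefixing such steps shows that the probability in (10) is $O(p_L)$.

**Accuracy of the fit.** Sort the $N=n+1$ points by prediction. The true residuals remain iid, and the test rank $I$ is uniform and independent of the sorted sample. Put $d_i=\min(i,N+1-i)$ and $\nu_i=\nu+\sqrt{\log n/d_i}$. Then $\mathbb E\nu_I^2\lesssim\nu^2$.

By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-O(n^{-10})$, every run of $k$ consecutive ranks has these properties:

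- Its mean residual is $O(\sqrt{\log n/k})$.
- Its empirical distribution function of $|\varepsilon|$ is uniformly within $O(\sqrt{\log n/k})$ of the true one.
- Its predictions span at most $k/N+O(\nu)$.

These bounds survive the imputation of any test outcome. We work on this event.

The isotonic fit at rank $i$ is $\hat\theta_i=\max_{u\le i}\min_{v\ge i}\operatorname{mean}(Y_u,\dots,Y_v)$. Take $v=i-1+\min(d_i,\lceil N\nu\rceil)$ for an upper bound, and argue symmetrically for a lower bound. This gives $|\hat\theta_i-T_i|\lesssim\nu_i$ for every imputed outcome, and hence $\mathbb E|M-T|\lesssim\nu$.

The predictions in any level set span $O(\nu)$. Indeed, ranks with $d_i\ge N\nu$ have $\nu_i\le2\nu$, and each of the two remaining end zones spans $O(\nu)$.

**Level sets are large.** Suppose that, for some imputed outcome, the fit jumps between ranks $i$ and $i+1$. Then every run starting at $i+1$ has mean outcome at least $\hat\theta_{i+1}$, and every run ending at $i$ has mean outcome at most $\hat\theta_i$. So, for a constant $c\ge1$, the true residuals satisfy
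$$\sum_{l=1}^k\varepsilon_{i+l}\ge-c\nu_ik-c,\qquad \sum_{l=0}^{k-1}\varepsilon_{i-l}\le c\nu_ik+c\qquad\text{for all }k\le\nu_i^{-2}.$$
Call $i$ a *candidate* if these inequalities hold. The two walks are independent and symmetric, so (10) bounds the probability of this by $O(\nu_i^2)$.

The candidates cut the ranks into runs, and the expected number of runs is $O(N\nu^2)$. If $\underline m$ is the size of the run containing $I$, then $\mathbb E[1/\underline m]\lesssim\nu^2$. For every $y$, the test point's level set contains this run.

The map $y\mapsto V^y$ is continuous and piecewise linear, with slope equal to the reciprocal of the level set's size. Therefore $\mathbb E\sup_y|V^y-M|\lesssim\nu^2$.

**Length.** In the test point's level set, each score differs from the corresponding absolute residual by $O(\nu_I)$. For every $y$, the threshold is thus within $O(\nu_I+\sqrt{\log n/\underline m})$ of $\rho$. Lemma A.1 gives $\mathbb EB\lesssim\nu^2\log n$.

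With the true outcome, scores within a level set are almost surely distinct unless the set has size two. A level set of size $k$ therefore contains at most $(1-\alpha)k+2$ covered points. The over-coverage is then at most $2/N$ times the expected number of level sets, which makes it $O(\nu^2)$. By (2), $\ell\lesssim\nu^2\log n$.

Finally, for any valid procedure satisfying the first two bounds of the theorem, Theorem 4.2 and Lemma A.1 give
$$\ell\gtrsim\min\{(n\nu)^{-1},(n\nu^2)^{-2}\}=n^{-2/3}\log^{-4/3}n.\qquad∎$$
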